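# Online Learning for Global Cost Functions: The Minimax Regret for All $L_d$ Norms, Dimensions and Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning with a global cost, a model due to Even-Dar, Kleinberg, Mannor and Mansour. A decision maker repeatedly splits a job among $k$ alternatives, pays the $L_d$ norm of the accumulated loads, and competes with the best static split. We determine the minimax cumulative regret up to absolute constants, simultaneously for all $d\in[1,\infty]$, $k\ge2$ and $T\ge1$. With $1/d+1/q=1$, $N=Tk^{-1/q}$ and $\lambda=\min\{\ln k,q\}$, it is of order

$$\min\left\{N,\ \ \lambda+q\ln\Big(1+\frac{\sqrt{\lambda N}}{q}\Big)+\sqrt{d\,\ln\Big(1+\frac{N^{2/3}}{d}\Big)}\right\}.$$

The formula describes the whole passage from the experts problem to the makespan. It has five regimes, including one of order $\sqrt{d\ln(2N^{2/3}/d)}$ that cannot be seen in the leading asymptotics of any fixed norm. We also give deterministic algorithms that do not know the horizon and whose regret depends on the actual optimal cost.

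## 1 Introduction

In online learning with a global cost function, the decision maker is judged by a function of the vector of loads that it accumulates on the alternatives. The standard example is load balancing. In each round a job is divided among $k$ machines, and the time each machine needs per unit of work is revealed afterwards. After $T$ rounds, the $L_d$ norm of the loads is compared with that of the best fixed division. The case $d=1$ is the experts problem, and $d=\infty$ is the makespan.

Even-Dar, Kleinberg, Mannor and Mansour [6] introduced this model. Their main theorem gives cumulative regret $O(\sqrt{kT})$ for every $L_d$ norm, with a constant that does not depend on $d$. They also showed that $\sqrt T$ is unavoidable for a norm chosen as a function of $T$. So the difficulty of the problem depends on how $d$ compares with the other parameters. Our aim is to find this dependence completely.

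The results are as follows.

- We determine the minimax regret within a factor that is independent of $d$, $k$ and $T$ (Theorem 2.2). In the notation of the abstract, and for $N\ge\max\{\lambda,8\}$, it is given by this table.

| Range of the norm | Order of the minimax regret |
|---|---|
| $d\le2$ and $q\ge\sqrt{\lambda N}$ | $\sqrt{\lambda N}$ |
| $d\le2$ and $q\le\sqrt{\lambda N}$ | $q\ln(2\lambda N/q^2)$ |
| $2\le d\le\ln N$ | $\ln N$ |
| $\ln N\le d\le N^{2/3}$ | $\sqrt{d\ln(2N^{2/3}/d)}$ |
| $d\ge N^{2/3}$ | $N^{1/3}$ |

- We locate the transition to the experts problem. For fixed $k$, the regret is of order $\sqrt T$ exactly when $d-1=O(T^{-1/2})$. For $d=1+T^{-\theta}$ with $0<\theta<1/2$, it is of order $T^\theta\ln T$.
- We locate the transition to the makespan, which is complete only at $d\approx N^{2/3}$. For fixed $k$ and $d=T^\theta$ with $0<\theta<2/3$, the regret is of order $\sqrt{T^\theta\ln T}$. The usual proxy $d=\ln k$ behaves very differently from the makespan: for $T=k^2$, their regrets are of order $\ln k$ and $k^{1/3}$.
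- We give deterministic algorithms that need no horizon. Their bounds have the actual optimal cost in place of its largest possible value $N$.

We make no attempt to keep the absolute constants small.

**Related Work:** The general bound of [6] rests on Blackwell approachability [3]. That paper also gives regret $O(\sqrt T\log k)$ for the makespan, and asks for unbounded lower bounds for the makespan and the $L_2$ norm. Rakhlin, Sridharan and Tewari [12] proved a nonconstructive $O(\sqrt{T\log k})$ bound for the makespan, and Liu, Hatano and Takimoto [11] attained it in polynomial time. Kwon [10] obtained bounds for $L_d$ norms with explicit dependence on $d$ and $k$. All of these bounds grow like $\sqrt T$.

Faster rates are known under other assumptions. Even-Dar, Mannor and Mansour [7] obtain logarithmic regret for stochastic losses. Shimkin [13] obtains a logarithmic rate for approaching sets with smooth boundary of bounded curvature, an assumption that excludes the conical target sets arising here. Kesselheim and Singla [9] study a more general vector-cost model with multiplicative guarantees.

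Several of our tools have precedents. The potential $\sum_iX_i^d$ in Section 3 is classical in online load balancing [2]. Steering by the imbalance of the loads, as in Section 4, is the idea of the DIFF algorithm of [6]. DIFF responds linearly to the imbalance, whereas we use a barrier. A width $Z$ balanced against a confinement cost $Z^{-2}$ also produces the cube root in the consistent displacement of branching random walks [8]. Section 5.1 adapts the standard halving adversary for experts (see [4]). The slowly moving martingale in Section 5.2 is in the spirit of the lower bounds for quadratic losses in [14, 1].

## 2 Model and Preliminaries

Let $\Delta$ be the set of distributions on $k\ge2$ alternatives, which we also call machines. In round $t$ the algorithm chooses $\alpha_t\in\Delta$ and then observes $\ell_t\in[0,1]^k$. Write $\odot$ for the coordinatewise product, and put

$$X_T=\sum_{t\le T}\alpha_t\odot\ell_t,\qquad L_T=\sum_{t\le T}\ell_t,\qquad C^*(L)=\min_{\alpha\in\Delta}\|\alpha\odot L\|_d .$$

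The optimal cost is $\mathrm{OPT}=C^*(L_T)$, and the regret is $R_T=\|X_T\|_d-\mathrm{OPT}$. These quantities are cumulative; dividing by $T$ gives the normalization of [6]. When the round is understood we drop it, use subscripts for coordinates, and mark values after the round with a prime.

The minimax regret $V(d,k,T)$ is the infimum, over deterministic algorithms, of the largest regret on a sequence of length $T$. Randomization does not help: by convexity, replacing each allocation by its expectation does not increase the expected cost on any fixed sequence.

Throughout, $1/d+1/q=1$. **All constants hidden by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.** The next lemma is proved in Appendix A. Its formula for the optimal allocation appears in [6].

**Lemma 2.1.**

1. *For $L\ge0$ we have $C^*(L)=\min_{a\in\Delta}\sum_ia_i^{1+1/q}L_i$. Hence $C^*$ is monotone and superadditive.*
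2. *We have $k^{-1/q}\min_iL_i\le C^*(L)\le\min_iL_i$, and $C^*(L+s\mathbf 1)\le C^*(L)+s$ for $s\ge0$.*
3. *Let $q<\infty$, $L>0$, $S=C^*(L)$ and $b_i=S/L_i$. Then $S=(\sum_iL_i^{-q})^{-1/q}$, and $\beta_i=b_i^q$ is an optimal allocation. For $\ell\in[0,1]^k$, the numbers $\sigma=C^*(L+\ell)-S$ and $\bar y=\sum_ib_i^{q+1}\ell_i$ satisfy*
$$0\le\sigma\le\bar y\le1,\qquad \bar y\le\sigma\,(1+1/\min_iL_i)^{q+1}.\tag{1}$$

Define $N=Tk^{-1/q}$, $\lambda=\min\{\ln k,q\}$, and

$$H(x)=\sqrt{d\ln(1+x^{2/3}/d)},\qquad F(x)=\lambda+q\ln\big(1+\sqrt{\lambda x}/q\big)+H(x).$$

For $s=\infty$, the expression $s\ln(1+u/s)$ means $u$. Since $\lambda\ge\ln2$ and $q\ln(1+u/q)\ge\ln(1+u)$,

$$\ln(2+x)\lesssim\lambda+q\ln\big(1+\sqrt{\lambda x}/q\big).\tag{2}$$

**Theorem 2.2.** *For all $d\in[1,\infty]$, $k\ge2$ and $T\ge1$,*
$$V(d,k,T)\asymp\min\{N,F(N)\}.$$
*Moreover, for each $d$ and $k$ there is a deterministic algorithm that satisfies $R_T\lesssim F(\mathrm{OPT})$ for every $T$ and every loss sequence.*

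The uniform allocation has cost at most $N$, so $V\le N$ and $\mathrm{OPT}\le N$. Since $F$ is increasing, the upper bound on $V$ follows from the second assertion. We prove that assertion in Section 3 for $d\le2$ and in Section 4 for $d\ge2$. Section 5 proves the lower bound.

## 3 Low Regret for $d\le 2$

We first take $1<d\le2$, so that $2\le q<\infty$. The algorithm makes its marginal cost on each machine proportional to the marginal cost of the optimum. To stabilize the latter, it adds an offset to all the losses. The offset can be as large as $q^2/\lambda$ while costing only $q$.

**The MATCH Algorithm:** Let $\Gamma=q^2/\lambda\ge q$ and $\widehat L=L+\Gamma\mathbf 1$. Put $S=C^*(\widehat L)$ and $b_i=S/\widehat L_i$. Play the $\alpha\in\Delta$ that satisfies, for some $c>0$,

$$\alpha_i(X_i+\alpha_i)^{d-1}=c\,b_i^{q+1}\qquad\text{for all }i.$$

Each $\alpha_i$ increases continuously from $0$ to $\infty$ with $c$, so there is exactly one such distribution.

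**Lemma 3.1.** *MATCH has regret $O\big(q\ln(2+\lambda\,\mathrm{OPT}/q^2)\big)$.*

*Proof.* Let $M=\|X\|_d$ and $W_i=(X_i+\alpha_i)^{d-1}$. Apply Lemma 2.1(1) to the vector $1/W$, with $a_i=b_i^q$. This gives

$$1=c\sum_ib_i^{q+1}/W_i\ge c/\|W\|_q .$$

Thus $c\le\|X+\alpha\|_d^{d-1}\le(M+1)^{d-1}$. With $\bar y$ as in (1), convexity of $x^d$ gives

$$dM^{d-1}(M'-M)\le M'^d-M^d\le d\sum_i\alpha_i\ell_iW_i\le d(M+1)^{d-1}\bar y .$$

Hence $\bar y\ge(M'-M)(1-(d-1)/M)$ whenever $M\ge1$. Let $Y$ be the sum of $\bar y$ over all rounds. Since $0\le M'-M\le1$ and $d-1\le2/q$, summation gives $M_T\le Y+2+(4/q)\ln\max\{1,M_T\}$. This implies $M_T\le2Y+6$, and therefore

$$M_T\le Y+2+(4/q)\ln(2Y+6).\tag{3}$$

Next, $\min_i\widehat L_i\ge\max\{S,\Gamma\}\ge q$. So (1) gives $\bar y\le\sigma(1+10q/(S+\Gamma))$. The value $S$ starts at $\Gamma k^{-1/q}$ and ends at no more than $\mathrm{OPT}+\Gamma$. Also $\Gamma(1-k^{-1/q})\le\Gamma\lambda/q=q$. Summing over rounds,

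$$Y\le\mathrm{OPT}+q+20q\ln(2+\mathrm{OPT}/\Gamma).$$

In particular, $\ln(2Y+6)\lesssim\ln q+\ln(2+\mathrm{OPT}/\Gamma)$. Substituting into (3) proves the lemma. □

**Theorem 3.2.** *For $1\le d\le2$ there is a deterministic algorithm with $R_T\lesssim\lambda+q\ln(1+\sqrt{\lambda\,\mathrm{OPT}}/q)$ for all $T$.*

*Proof.* If $\lambda=q$, use MATCH. Otherwise $\lambda=\ln k<q$. Let $L^*=\min_iL_i$. The deterministic algorithm AdaHedge [5] guarantees, at all times,

$$\|X\|_1\le L^*+O\big(\sqrt{L^*\ln k}+\ln k\big).$$

Run it until $L^*\ge q^2/\lambda$, which never happens if $d=1$. By Lemma 2.1(2), $L^*\le e\,\mathrm{OPT}$ and $L^*-\mathrm{OPT}\le\lambda L^*/q$. During this phase $\lambda L^*/q\le\sqrt{2\lambda L^*}$. Since $\|X\|_d\le\|X\|_1$, the regret is $O(\lambda+\sqrt{\lambda\,\mathrm{OPT}})$. This is the required bound, because $\sqrt{\lambda\,\mathrm{OPT}}\le\sqrt2\,q$.

If the phase ends, start MATCH afresh. The norm is subadditive and $C^*$ is superadditive, so the regret is at most the sum of the regrets of the two phases (compare [6, Lemma 4.1]). That sum is $O(q\ln(2+\lambda\,\mathrm{OPT}/q^2))$. This again is the required bound, because now $\lambda\,\mathrm{OPT}/q^2\ge1/e$. □

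## 4 An Algorithm for $d\ge2$ and for Makespan

In this section $2\le d\le\infty$, so $r=q-1\in[0,1]$. The algorithm keeps a vector $\widehat L$ of recorded losses. It starts at $\mathbf 1$, and some losses are not recorded, so $\widehat L\le L+\mathbf 1$. Put

$$S=C^*(\widehat L)\le\mathrm{OPT}+1,\qquad b_i=S/\widehat L_i,\qquad\beta_i=b_i^q,\qquad\langle x\rangle=\sum_i\beta_ix_i .$$

For the recorded losses, the optimal load of machine $i$ is $b_i^rS$. The algorithm bounds its own load by $b_i^r(S+z_i)$ and keeps each *overload* $z_i$ roughly within $[-Z,Z]$. The overloads then add $O(\min\{Z,dZ^2/S\})$ to the norm, beyond their mean. Confining them raises their mean by about $Z^{-2}$ per unit increase of $S$. We let $Z$ grow with $S$ so as to balance these two costs.

### 4.1 The barrier

We use large absolute constants $A$, $B$ and $S_0$, to be fixed in this order. Direct calculation gives

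$$H(x)\le x^{1/3},\qquad 3H'(x)=\frac1{H(x)(x^{1/3}+x/d)}\le x^{-2/3},\tag{4}$$

where the last step uses $\ln(1+u)\ge u/(1+u)$. In particular, $H'$ is decreasing. Define

$$Z=B\big(3H'(S)+1/S\big)^{-1/2},\qquad\tau=2\cdot10^4A^2\big(Z^{-2}+Z^2/S^2\big).$$

Then $Z$ increases with $S$, and $BS^{1/3}/2\le Z\le B\sqrt S$ for $S\ge1$. We take $S_0$ large enough that $13A\le Z\le S/4$ and $\tau\le1$ for all $S\ge S_0$.

For real $x$, let

$$\psi(x)=\frac{13A}{A+(Z-|x|)_+},\qquad f(x)=\operatorname{sign}(x)\min\{1,|x|/Z\}\,\psi(x),\qquad G(x)=\int_0^xe^{f(u)}\,du .$$

The function $f$ is odd and nondecreasing, and it equals $\pm13$ outside $(-Z,Z)$. We write $f_i=f(z_i)$ and $\psi_i=\psi(z_i)$.

Machine $i$ is *high* if $z_i\ge Z$, and *low* if $z_i\le-Z$. A state is *admissible* if

$$S\ge S_0,\qquad |z_i|\le Z+A/2\ \text{ for all }i,\qquad 0\le\langle z\rangle\le Z/4 .$$

Finally, set

$$\Lambda_+=\langle e^{f}\,\mathbb 1\{\text{not low}\}\rangle,\qquad\Lambda_-=\langle e^{-f}\,\mathbb 1\{\text{not high}\}\rangle,\qquad\varepsilon_i=\frac{\psi_i^2}A+\frac{AZ^2}{S^2}.$$

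The next lemma shows that machines near the barrier create a surplus. This surplus will pay for the curvature of $G$.

**Lemma 4.1.** *Let $\delta=13A/Z$. In an admissible state, $\Lambda_-\ge1/30$ and*
$$\Lambda_+\Lambda_-\ge1+\langle\psi^2\rangle/100-\delta^2 .$$

*Proof.* Apply Markov's inequality to $2Z\pm z$. It shows that each of the sets $\{z_i\le Z/2\}$ and $\{z_i\ge-Z/2\}$ has $\beta$-mass at least $1/10$. On the first set $f_i\le\delta\le1$, so $\Lambda_-\ge1/(10e)\ge1/30$. On the second set $f_i\ge-\delta$. Therefore the variance $v$ of $f$ under $\beta$ satisfies $v\ge(|\langle f\rangle|-\delta)_+^2/10$, which gives $\langle f^2\rangle\le21v+2\delta^2$. Since $\psi\le|f|+\delta$,

$$\langle\psi^2\rangle\le42v+6\delta^2 .$$

Expand $\Lambda_+\Lambda_-$ as a double sum, and symmetrize it to $\sum_{i,j}\beta_i\beta_jK_{ij}$. Suppose $z_i\ge z_j$, and let $u=f_i-f_j\ge0$. Call a machine extreme if it is high or low. There are three cases.

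- If neither machine is extreme, then $K_{ij}=\cosh u\ge1+u^2/2$.
- If both are high or both are low, then $K_{ij}=0=u^2/2$.
- Otherwise $i$ is not low and $j$ is not high, so $K_{ij}\ge e^u/2\ge u^2/2$.

Extreme machines have $\psi_i=13$, so their mass is at most $\langle\psi^2\rangle/169$. Hence $\Lambda_+\Lambda_-\ge1+v-2\langle\psi^2\rangle/169$. The lemma follows because $1/42-2/169>1/100$. □

### 4.2 The algorithm and its regret

Below, $C_1$ is the absolute constant supplied by Lemma 4.3.

**The BARRIER Algorithm:**

*Warm-up.* While $S<S_0$, record all losses and work in epochs. Let $L^\circ,S^\circ,\beta^\circ$ be the values of $\widehat L,S,\beta$ at the start of an epoch. Play $\beta^\circ$ conditioned on the set $\{i:\widehat L_i\le4L_i^\circ\}$. End the epoch when $S\ge2S^\circ$.

*Main phase.* Start with $z=0$. In each round do the following.

1. Compute
$$a_i=e^{-f_i}\Big(q\Lambda_++\tau-C_1\big(\varepsilon_i+\langle\varepsilon\rangle\big)\Big)-r+\frac{z_i-\langle z\rangle}S .$$
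Call machine $i$ *open* if it is not high and $a_i>0$.
2. Play $\alpha_i$ proportional to $\beta_ia_i$ on the open machines, and $\alpha_i=0$ elsewhere.
3. Record the losses of the open machines only, and let $S'$ be the new value of $S$. Put $y_i=b_i\ell_i$ for open machines and $y_i=0$ for the others.
4. Set
$$\tilde z_i=(S+z_i+a_iy_i)\Big(\frac{S+y_i}{S'}\Big)^r-S' .$$
Let $z_i'=\max\{z_i,\tilde z_i\}$ if $i$ was low, and $z_i'=\tilde z_i$ otherwise.
5. If the mean of $z'$ under $\beta'$ is negative, replace each $z_i'$ by $\max\{z_i',\zeta\}$, where $\zeta\le0$ is chosen to make the mean zero.

**Lemma 4.2.** *The load accumulated during the warm-up has norm at most $44S_0$.*

*Proof.* Within an epoch,
$$2^{-q}\le(S^\circ/S)^q=\sum_i\beta_i^\circ(L_i^\circ/\widehat L_i)^q .$$
So the set on which we condition has mass at least $2^{-q}-4^{-q}\ge3/16$. While machine $i$ is in that set, its losses total at most $3L_i^\circ+1\le4L_i^\circ$. The load of the epoch is therefore at most $22\,\beta^\circ\odot L^\circ$, which has norm $22S^\circ$. The values $S^\circ$ at least double and stay below $S_0$. □

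We analyze the main phase with the potential $P=\langle G(z)\rangle$. Since $|e^f-1|\le e^{13}\psi$, integration gives

$$0\le G(x)-x\lesssim\min\{Z\psi(x),\ A\ln S\}\qquad\text{for }|x|\le Z+A/2.\tag{5}$$

In an admissible state, open machines have $0<a_i\le3e^{26}$, whatever the value of $C_1\ge0$. The next lemma uses only this bound on $a$. It is a Taylor expansion, and we prove it in Appendix B.

**Lemma 4.3.** *There are absolute constants $A_0$ and $C_1$, independent of $A$, $B$ and $S_0$, with the following property. If $A\ge A_0$, then Steps 3 and 4, applied to an admissible state, give $|z_i'-z_i|\le A/2$ for all $i$, and*

$$P'-P\le\Big\langle y\Big[e^f\Big(a+r-\frac{z-\langle z\rangle}S\Big)-q\Lambda_++C_1\big(\varepsilon+\langle\varepsilon\rangle\big)\Big]\Big\rangle .$$

By the choice of $a$, the right side equals $\tau\langle y\rangle$. We next check that this choice allocates the whole job. Put $C_2=1+2e^{13}C_1$, and fix $A=\max\{A_0,100C_2\}$.

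**Lemma 4.4.** *In an admissible state, $\sum_{i\text{ open}}\beta_ia_i\ge1$.*

*Proof.* The sum is at least $\langle a\,\mathbb 1\{\text{not high}\}\rangle$. High machines have $\psi_i=13$, and $\psi_iZ/S\le\varepsilon_i$ for all $i$. Hence

$$\frac1S\big\langle(z-\langle z\rangle)\mathbb 1\{\text{not high}\}\big\rangle=-\frac1S\big\langle(z-\langle z\rangle)\mathbb 1\{\text{high}\}\big\rangle\ge-\langle\varepsilon\rangle .$$

The sum is therefore at least $q\Lambda_+\Lambda_--r+\tau\Lambda_--C_2\langle\varepsilon\rangle$. By Lemma 4.1 and the choice of $A$, this is at least

$$1+\frac{\langle\psi^2\rangle}{100}-\frac{338A^2}{Z^2}+\frac\tau{30}-\frac{\langle\psi^2\rangle}{100}-\frac{A^2Z^2}{100S^2}\ \ge\ 1.\qquad\square$$

**Theorem 4.5.** *For $2\le d\le\infty$, BARRIER satisfies $R_T\lesssim\ln(2+\mathrm{OPT})+H(\mathrm{OPT})$ for all $T$.*

*Proof.* We first show by induction that every state of the main phase is admissible. The initial state is. Suppose that all states before the current one were admissible.

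In Step 4, the overload of a high machine does not increase, since $y_i=0$. That of a low machine does not decrease. Every overload changes by at most $A/2$, and $Z$ does not decrease. So $|z_i|\le Z+A/2$ persists. Step 5 preserves this bound and ensures $\langle z\rangle\ge0$.

Initially $P=0$. Whenever Step 5 changes $z$, it leaves $P=\langle G(z)-z\rangle\lesssim A\ln S$, by (5). In any other round, $P$ increases by at most $\tau\langle y\rangle\le2\tau\sigma$, where $\sigma=S'-S$ and we used (1). Moreover,
$$\tau\lesssim A^2\big(H'(S)/B^2+B^2/S\big).$$
Since $H'$ is decreasing and $\sigma\le1$, the sum of $H'\sigma$ over past rounds is at most $H(S)+1$. The sum of $\sigma/S$ over past rounds is at most $2\ln S$. So, for an absolute constant $C_3$ independent of $B$ and $S_0$,

$$\langle z\rangle\le P\le C_3A^2\big(H(S)/B^2+B^2\ln S\big).\tag{6}$$

Fix $B\ge1$ with $B^3\ge16C_3A^2$. Then fix $S_0$ so that, in addition to the earlier requirements, $C_3A^2B^2\ln S\le BS^{1/3}/16$ for all $S\ge S_0$. The right side of (6) is now at most $BS^{1/3}/8\le Z/4$. This completes the induction.

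Let $X$ denote the load of the main phase alone. We claim that $X_i\le b_i^r(S+z_i)$ at all times. This holds initially. By Lemma 4.4, $\alpha_i\ell_i\le b_i^ra_iy_i$. Since $b_i'/b_i=S'/(S+y_i)$,

$$X_i'\le b_i^r(S+z_i+a_iy_i)=(b_i')^r(S'+\tilde z_i)\le(b_i')^r(S'+z_i'),$$

which proves the claim.

The vector $(b_i^r)_i$ has norm $1$, so $\|X\|_d\le S+2Z$. If $2dZ\le S$, we can also use $(1+u)^d\le1+du+d^2u^2$, valid for $|du|\le1$, to get

$$\|X\|_d\le S\big\langle(1+z/S)^d\big\rangle^{1/d}\le S+\langle z\rangle+4dZ^2/S .$$

If $2dZ>S$, then $2Z<4dZ^2/S$. So in all cases

$$\|X\|_d\le S+\langle z\rangle+\min\{2Z,\,4dZ^2/S\}.$$

By (4), $Z^2\le B^2H(S)(S^{1/3}+S/d)$. If $S^{2/3}\le d$, then $H(S)\asymp S^{1/3}$, and so $Z\lesssim H(S)$. Otherwise $dZ^2/S\le2B^2H(S)$. Together with (6), this gives
$$\|X\|_d\le S+O(H(S)+\ln S).$$
Finally, $S\le\mathrm{OPT}+1$, and $H(x+1)\le H(x)+1$ by concavity. Adding the warm-up load from Lemma 4.2 proves the theorem. □

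By (2), Theorems 3.2 and 4.5 prove the upper bounds in Theorem 2.2.

## 5 Lower Bounds

We give one adversary for each term of $F$. The first two share a construction. By Hölder's inequality and Lemma 2.1(1), every $a\in\Delta$ gives a lower bound on the regret:

$$R\ \ge\ \Phi(a):=\sum_iw_i(X_i-a_iL_i),\qquad\text{where }w_i=a_i^{1/q}.\tag{7}$$

We declare $m$ machines *active*, and start from

$$a_i=\frac1{2k}+\frac{\mathbb 1\{i\text{ active}\}}{2m}.\tag{8}$$

Each round is *marked* independently with probability $p=k^{-1/q}$, after the algorithm has chosen its allocation. The number $J$ of marked rounds is binomial with mean $N$. For the weights (8), $w_i\ge p/2$ for every $i$.

### 5.1 Lower Bound with Zero Optimal Cost

**Theorem 5.1.** $V(d,k,T)\gtrsim\min\{N,\lambda\}$.

*Proof.* Let $n=\max\{1,\lfloor\lambda\rfloor\}$ and $m=2^n\le k$. Since $n\le q$, active machines have $w_i\ge1/4$.

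Initially the active machines are the *survivors*. As long as at least two survive, every non-survivor gets loss $1$. In a marked round, a uniformly random half of the survivors also get loss $1$ and cease to survive. The remaining survivors get loss $0$. Once a single survivor remains, all losses are $0$. Thus $\mathrm{OPT}=0$.

In a round that starts with at least two survivors, the conditional expectation of $w_i\ell_i$ is at least $p/8$ for every $i$. Hence $\mathbb E R_T\ge\mathbb E[w\cdot X_T]\ge\frac18\mathbb E\min\{J,n\}$. Finally,

$$\mathbb E\min\{J,n\}\ge n\big(1-\mathbb E(1-1/n)^J\big)\ge n(1-e^{-N/n})\gtrsim\min\{N,\lambda\}.\qquad\square$$

### 5.2 Lower Bound from a Moving Optimum

Here the weights $a$ follow a martingale that moves away from the machines that have just received a loss. A move of relative size $\eta$ in the $j$th marked round gains order $\eta$ and costs order $\eta^2j/q$. The number of active machines allows a total squared movement of order $\lambda$.

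**Theorem 5.2.** *If $N\ge\lambda$, then $V(d,k,T)\gtrsim q\ln(1+\sqrt{\lambda N}/q)$.*

*Proof.* Let $m=\min\{k,\lceil e^q\rceil\}$, so that $\ln m\ge\lambda$ and $m^{1/q}\le2e$. Put

$$n=\lceil N/2\rceil\le2N,\qquad\nu=\min\{q/\lambda,\sqrt{N/\lambda}\}\ge1,\qquad\eta_j=\frac c{\nu+j/q},\qquad c=\frac1{32000}.$$

Comparison with integrals gives

$$\sum_{j\le n}\eta_j^2\le c^2\min\Big\{\frac n{\nu^2},\frac q\nu\Big\}\le2c^2\lambda,\qquad\sum_{j\le n}\eta_j\ge cq\ln\Big(1+\frac n{2q\nu}\Big)\gtrsim q\ln\Big(1+\frac{\sqrt{\lambda N}}q\Big).\tag{9}$$

*The adversary.* On active machines write $a_i=\omega u_i$, where $\omega\ge1/2$ is their total weight in (8) and $u$ is initially uniform. The other weights never change. In the $j$th marked round, draw independent uniform signs $\xi_i$ for the active machines, and set

$$u_i'=u_i(1+x_i),\qquad x_i=-\eta_j(\xi_i-u\cdot\xi),\qquad\ell_i=\frac{1+\xi_i}{120\,w_i'} .$$

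Then $u'$ is a distribution, $\mathbb Ex_i=0$ and $|x_i|\le2\eta_j\le1/2$. In an unmarked round, $u$ is unchanged and the active machines get loss $0$. In both kinds of round, each inactive machine gets loss $p/(120w_i)\le1$.

Call $u$ *good* if $m^{-3/2}\le u_i\le m^{-1/2}$ for all active $i$. The adversary halts after $n$ marked rounds, or as soon as $u$ is not good, and then plays zero losses. Before it halts, active machines have $w_i'\ge\frac14(2e)^{-3/2}>1/60$. So all losses lie in $[0,1]$.

*One round.* Consider a round before halting, with $j-1$ earlier marks. The change in (7) is

$$\big[\Phi(a')-\Phi(a)\big]+\sum_iw_i'(\alpha_i-a_i')\ell_i,$$

where the bracket is evaluated at the old $X$ and $L$. For every machine, $\mathbb E[w_i'\ell_i]=p/120$. For active machines,
$$\mathbb E[a_i'w_i'\ell_i]=\frac p{120}\,a_i\big(1-\eta_j(1-u_i)\big).$$
So, whatever $\alpha$ is, the sum has expectation

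$$\frac p{120}\,\eta_j\,\omega\,(1-\|u\|_2^2)\ge\frac{p\,\eta_j(1-2^{-1/2})}{240}\ge\frac{p\,\eta_j}{1000}.$$

For $|x|\le1/2$ and $0\le s\le1$, Taylor's theorem gives

$$(1+x)^s\ge1+sx-2sx^2,\qquad(1+x)^{1+s}\le1+(1+s)x+2sx^2 .$$

Apply these with $s=1/q$. The sums of $w_iX_i$ and of $w_ia_iL_i$ over the active machines are each at most $j$. So the bracket has expectation at least $-16p\eta_j^2j/q\ge-p\eta_j/2000$.

Summing over rounds, $\mathbb ER_T$ is at least $1/2000$ times the expected sum of $\eta_j$ over the moves that are made.

*All moves are made with constant probability.* Extend the chain $u$ to $n$ moves, ignoring halting. It is independent of the marks. We have $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. By (9), the sum of $(2\eta_j)^2$ is at most $8c^2\ln m\le\frac14\ln m$. Thus $u$ remains good unless, for some $i$, a partial sum of the increments $x_i$ exceeds $\frac14\ln m$ in absolute value. By the maximal Azuma inequality, this has probability at most $2m\cdot m^{-1/(256c^2)}\le1/2$.

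By the Paley–Zygmund inequality, $\Pr(J\ge n)\ge N/(4N+4)\ge1/10$. So all $n$ moves are made with probability at least $1/20$, and (9) finishes the proof. □

### 5.3 Lower Bound from Forced Balance

For large $d$, an algorithm with low regret must keep its loads nearly balanced at all times. The last adversary exploits this. We use the following inequality, proved in Appendix A.

**Lemma 5.3.** *Let $d\ge2$ and $U_1,U_2\ge0$. Put $U=U_1+U_2$ and $D=U_1-U_2$. Then*
$$2^{1/q}\|(U_1,U_2)\|_d\ge U+\tfrac1{16}\min\{|D|,\,dD^2/U\},$$
*where the minimum is $0$ if $D=0$.*

**Theorem 5.4.** *Let $d\ge2$ and $W\ge\max\{1,\ln(1+N)\}$. If some algorithm has regret at most $W$ on all sequences of length $T$, then $W\gtrsim H(N)$.*

*Proof.* A sequence can be completed with zero losses, so the regret is at most $W$ at every time $t\le T$.

*Reduction to two machines.* Machines $2,\dots,k$ get loss $1/8$ in every round, and machine $1$ gets a loss $\ell\in\{0,1\}$. Put $\epsilon=(k-1)^{-1/q}/8$, so that $N/8\le\epsilon T\le N$. Let $U_1$ be the load of machine $1$, let $L_1$ be its total loss, and let $U_2=\epsilon\sum_{s\le t}(1-\alpha_s(1))$.

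Hölder's inequality gives $\|X\|_d\ge\|(U_1,U_2)\|_d$. By Lemma 2.1, the optimal cost equals that of two machines with total losses $L_1$ and $\epsilon t$. It is therefore at most $\epsilon t$, and also at most $2^{-1/q}(L_1+\epsilon t)/2$. The first bound gives $U_1\le\epsilon t+W$, so $U\le2\epsilon t+W$.

Define $Y_t=U-(L_1+\epsilon t)/2$ and $D_t=U_1-U_2$. The second bound and Lemma 5.3 give

$$Y_t+\frac1{16}\min\Big\{|D_t|,\ \frac{dD_t^2}{2\epsilon t+W}\Big\}\le2W .\tag{10}$$

Let $Z_t=64\sqrt{W^2+W\epsilon t/d}$. By (10),

$$Y_t\ge-2W\quad\Longrightarrow\quad|D_t|\le Z_t.\tag{11}$$

*One round.* Put $\gamma_t=1/(2048Z_t^2)$. Suppose that $|D_t|\le Z_t$, and that the algorithm next gives weight $1/2+x$ to machine $1$. The increments are

$$\Delta Y=x(\ell-\epsilon),\qquad\Delta D=(\ell-\epsilon)/2+x(\ell+\epsilon).$$

Let $\delta=2\gamma_tD_t$, so that $|\delta|\le1/8$ and $\delta^2\le\gamma_t/512$. The quantity $Y+\gamma_tD^2$ increases by
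$$I=\Delta Y+\delta\,\Delta D+\gamma_t(\Delta D)^2 .$$
We claim that some $\ell\in\{0,1\}$ gives $I\ge\epsilon\gamma_t/256$.

If $x\le-1/4$, then $\ell=0$ gives $I\ge\epsilon/4-\epsilon/8$, which suffices. Otherwise, $\ell=1$ gives $\Delta D\ge1/8$. Take $\ell=1$ with probability $\mu=\epsilon(1-\delta)/(1+\delta)\in[\epsilon/2,1]$. The terms in $x$ cancel from $\mathbb E[\Delta Y+\delta\,\Delta D]$, and

$$\mathbb EI\ge-\frac{\epsilon\delta^2}{1+\delta}+\frac{\gamma_t\mu}{64}\ge-\frac{\epsilon\gamma_t}{256}+\frac{\epsilon\gamma_t}{128}.$$

This proves the claim. The adversary plays such an $\ell$.

*Summation.* Since $|D_{t+1}|\le Z_t+1\le2Z_t$, we have $\gamma_tD_{t+1}^2\le1$. Replacing $\gamma_t$ by $\gamma_{t+1}$ therefore lowers $Y+\gamma D^2$ by at most $\ln(\gamma_t/\gamma_{t+1})$. These decreases total at most $\ln(\gamma_0/\gamma_T)\le\ln(1+N)\le W$. Hence, if $|D_s|\le Z_s$ for all $s\le t$,

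$$Y_{t+1}\ge\frac\epsilon{256}\sum_{s\le t}\gamma_s-W-1\ge-2W .$$

By (11), $|D_{t+1}|\le Z_{t+1}$, so the argument continues up to time $T$. Since $Y_T\le2W$ by (10),

$$W\gtrsim\epsilon\sum_{t<T}\gamma_t\gtrsim\int_0^{N/8}\frac{du}{W^2+Wu/d}\gtrsim\frac dW\ln\Big(1+\frac N{dW}\Big).$$

If $W\le N^{1/3}$, this gives $W^2\gtrsim H(N)^2$. Otherwise $W>N^{1/3}\ge H(N)$. □

*Proof of the lower bound in Theorem 2.2.* If $N\le\lambda$, Theorem 5.1 gives $V\gtrsim N$. Suppose $N>\lambda$. Theorems 5.1 and 5.2 show that the first two terms of $F(N)$ are $O(V)$. By (2), $V\gtrsim\ln(2+N)$. For $d<2$ this also covers the third term, since then $H(N)\lesssim\ln(2+N)$. For $d\ge2$, Theorem 5.4 applies with $W=\max\{2V,1,\ln(1+N)\}\lesssim V$, and gives $V\gtrsim H(N)$. □

## 6 Open Problems

Theorem 2.2 leaves an absolute constant factor undetermined, and the constants in Section 4 are very large. It would be useful to have a practical algorithm with the same guarantee. One may also ask whether the normalized regret converges in the two critical windows, $q\asymp\sqrt{\lambda N}$ and $d\asymp N^{2/3}$.

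Our proofs use the explicit form of the optimal allocation for $L_d$ norms, and they do not cover the other convex costs allowed in [6]. A natural next step is a formula for all symmetric norms, with constants independent of both the norm and the dimension.

## A Properties of Norms

*Proof of Lemma 2.1.* If $q=\infty$, or if some $L_i=0$, both sides of part 1 equal $\min_iL_i$. Otherwise let $S=\|1/L\|_q^{-1}$ and $\beta_i=(S/L_i)^q$. For $a\in\Delta$, Hölder's inequality gives

$$1=\sum_ia_i\le\frac{\|a\odot L\|_d}S,\qquad 1=\sum_ia_i\le\Big(\sum_ia_i^{1+1/q}L_i\Big)^{\frac q{q+1}}\Big(\sum_iL_i^{-q}\Big)^{\frac1{q+1}} .$$

Both are equalities at $a=\beta$. This proves part 1 and the formulas in part 3.

The first assertion of part 2 follows from the formula for $S$. The second follows from the triangle inequality and $\|\alpha\|_d\le1$.

For (1), let $S'$ and $b'$ correspond to $L+\ell$. Part 1 gives

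$$S'\le\sum_ib_i^{q+1}(L_i+\ell_i)=S+\bar y,\qquad S\le\sum_i(b_i')^{q+1}L_i=S'-\sum_i(b_i')^{q+1}\ell_i .$$

It remains to note that $b_i'\ge b_i/(1+1/L_i)$ and $\bar y\le\sum_i\beta_i=1$. □

*Proof of Lemma 5.3.* The case $D=0$ is immediate. Otherwise let $x=|D|/U$ and $g_d(x)=((1+x)^d+(1-x)^d)/2$. The left side of the inequality is $Ug_d(x)^{1/d}$, read as a limit when $d=\infty$.

For finite $d\ge2$, we have $g_d''\ge d(d-1)/2\ge d^2/4$ on $[0,1]$. So $g_d(x)\ge1+d^2x^2/8$. If $dx\le2$, it follows that
$$g_d(x)^{1/d}\ge1+\frac{\ln(1+d^2x^2/8)}d\ge1+\frac{dx^2}{16}.$$
If $dx>2$, monotonicity of power means lets us replace $d$ by $2/x\ge2$. This gives the lower bound $1+x/8$. □

## B Proof of Lemma 4.3

The constants in this proof do not depend on $A$, $B$ or $S_0$. We omit the index $i$. Write $\bar y=\langle y\rangle$, $h=y+\bar y\le2$ and $\rho=1+z/S\in[1/2,3/2]$. By (1), $\sigma=\bar y+O(\bar y/S)$. Since $\psi Z\ge1$,

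$$1/S\le\psi Z/S\le\varepsilon.\tag{12}$$

*Change of the overloads.* We have
$$\Big(\frac{S+y}{S'}\Big)^r=1+\frac{r(y-\bar y)}S+O(h/S^2).$$
Since $0\le ay\le3e^{26}y$, it follows that

$$\tilde z-z=(a+r\rho)y-(1+r\rho)\bar y+O(h/S).$$

Let $\chi$ be the indicator that the machine is not low. Step 4 then gives

$$|z'-z|=O(h),\qquad z'-z\le(a+r\rho)y-\chi(1+r\rho)\bar y+O(h/S).$$

In particular, $|z'-z|\le A/2$ if $A_0$ is large enough.

*Change of $G$.* Keep $Z$ fixed for now. The function $f$ is Lipschitz. It is constant on each side of $[-Z,Z]$, and for $|x|<Z$ its derivative is

$$\frac{13A(A+Z)}{Z(A+Z-|x|)^2}\le\frac{\psi(x)^2}A .$$

Also $\psi(x)\le2\psi(z)$ when $|x-z|\le A/2$. Thus
$$G(z')-G(z)\le e^f(z'-z)+O(h\psi^2/A).$$
Both $e^f-1$ and $\chi e^f-1$ are $O(\psi)$. Using (12), we obtain

$$G(z')-G(z)\le e^f(a+r)y-q\chi e^f\bar y+\frac{r(y-\bar y)z}S+O(h\varepsilon).\tag{13}$$

*Change of the weights.* We have
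$$\frac{\beta'}\beta=\Big(\frac{S'}{S+y}\Big)^q=1-\frac{q(y-\bar y)}S+O(h/S^2).$$
By (5), and since $G(z')-G(z)=O(1)$, we have $G(z')=z+O(\psi Z)$. Hence

$$\Big(\frac{\beta'}\beta-1\Big)G(z')=-\frac{q(y-\bar y)z}S+O(h\varepsilon).\tag{14}$$

*Change of the width.* For each $x$, the value $|f(x)|$ is nonincreasing in $Z$. Since $f(x)$ has the sign of $x$, the value $G(x)$ is also nonincreasing in $Z$. So replacing $Z$ by its new value cannot increase the potential.

Now add (13) and (14), and average under $\beta$. We have $q-r=1$, and

$$\langle(y-\bar y)z\rangle=\langle y(z-\langle z\rangle)\rangle,\qquad\langle h\varepsilon\rangle=\langle y(\varepsilon+\langle\varepsilon\rangle)\rangle .$$

Therefore

$$P'-P\le\Big\langle y\Big[e^f(a+r)-q\Lambda_+-\frac{z-\langle z\rangle}S+O\big(\varepsilon+\langle\varepsilon\rangle\big)\Big]\Big\rangle .$$

Multiplying the term $(z-\langle z\rangle)/S$ by $e^f$ changes it by $O(\psi Z/S)=O(\varepsilon)$. This gives the stated inequality. □
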